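# LOCAL UNLIMITED SAMPLING WITH JITTERED CLOCKS: A SHARP LOGARITHMIC THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local reconstruction theorem of Bhandari, Krahmer and Raskar unfolds a finite block of modulo samples at the price of $7\rho$ extra samples, where $\rho$ is the ratio of the amplitude bound to the ADC threshold. We determine how short the block can be when the sampling instants may leave the uniform grid. Consider bounded, $\pi$-bandlimited signals and known instants that are at least $T$ apart, with $0<T<1$ fixed. As $\rho\to\infty$, the smallest set of two or more instants on which all samples can be unfolded, up to a common offset, has size

$$(2+o(1))\,\frac{\log\rho}{\log(1/\sin(\pi T/2))}.$$

The lower bound holds for every choice of instants. The upper bound is attained, with high probability and for all signals at once, by a vanishingly small random jitter of the grid. We also give a decoder that tolerates noise polynomially small in $\rho$, and we draw the consequences for sparse signals.

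**Index Terms**— Dynamic range, geometry of numbers, lower bounds, modulo sampling, nonuniform sampling, sparse reconstruction.

## 1. INTRODUCTION

### 1.1. Local Reconstruction on a Uniform Grid

A self-reset analog-to-digital converter (ADC) records

$$y_k=\mathcal M_\lambda(g(t_k)),\qquad k=0,\dots,N-1,$$

where $\mathcal M_\lambda$ is reduction modulo $2\lambda$ into $[-\lambda,\lambda)$ [1]. Let $g$ be real and $\pi$-bandlimited with $\|g\|_\infty\le\beta_g$, and put $\rho=\beta_g/\lambda$. For $t_k=kT$, it is shown in [2] that $N'$ contiguous samples can be unfolded, up to a common multiple of $2\lambda$, when

$$T\le \frac1{2\pi e}\quad\text{and}\quad N\ge N'+7\rho. \tag{1}$$

The choice $N'=2K+1$ leads to the sampling theorem of [2] for $K$ filtered spikes. The term linear in $\rho$ arises because a wrong summation constant produces a ramp, which is rejected only once it violates the amplitude bound. On the basis of experiments, the authors of [2] suggest that (1) can be sharpened.

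Later difference-based methods retain a linear block length: $6\rho$ in [3], and at least $4\rho$ in [4], where the rate condition is relaxed to $T<1/\pi$. Romanov and Ordentlich [5] reach every $T<1$ with a predictor of logarithmic length, but it must be started from samples known to be unfolded. Other approaches use periodicity and a bound on the number of folds [6], or several channels [7].

### 1.2. Local Reconstruction off the Grid

The grid creates ambiguities of its own. For $T\ge1/3$, the function $2\cos(\pi t/3T)$ is $\pi$-bandlimited and integer-valued on $T\mathbb Z$. At these rates no uniform block suffices, however long, once $\rho\ge2$.

Clock jitter is treated in [4] as a disturbance, with a sampling rate that grows with $\rho$. Romero and Shafkulovska [8] recast folded sampling as a lattice problem. For infinite separated sets above the Nyquist density, they prove injectivity on finite-energy signals and stability under an energy bound. Neither work determines how many samples are needed. To our knowledge, under an amplitude bound alone and at a fixed rate, no single-channel guarantee sublinear in $\rho$ has been published.

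### 1.3. Our Contribution

Let $\mathcal B$ be the space of entire functions of exponential type at most $\pi$ that are bounded on $\mathbb R$, with supremum norm $\|\cdot\|$. A finite set $X\subset\mathbb R$ is *unfolding* if, among real $g\in\mathcal B$ with $\|g\|\le\beta_g$, the modulo samples on $X$ determine all samples on $X$ up to one common multiple of $2\lambda$. The decoder knows $X$. We limit the sampling rate by asking that $X$ be *$T$-separated*, that is, that its points be at least $T$ apart. Fix $0<T<1$ and set, with natural logarithms,

$$\gamma=-\log\sin(\pi T/2),\qquad L=\gamma^{-1}\log\rho .$$

For all sufficiently large $\rho$ we prove the following.

1) No $T$-separated set with $2\le N\le 2L-C\sqrt L\log L$ points is unfolding (Theorem 1).

2) A slightly jittered grid with $2L+O(\sqrt L\log^2L)$ points is unfolding with high probability. It remains so when uniform samples are appended (Theorem 2).

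3) At the same asymptotic length, one integer matrix and one modulo operation perform the unfolding, even under noise of size $\lambda\rho^{-C}$ (Theorem 3).

At the rate in (1), the overhead $7\rho$ thus becomes asymptotically about $0.84\log\rho$. At $T=1/2$, where uniform blocks fail, it is about $5.77\log\rho$.

The intuition for the constant 2 is that the $k$-th sample is predictable from its predecessors to within about $\rho e^{-\gamma k}$. The sample vectors should therefore fill a volume of about $\rho^Ne^{-\gamma N^2/2}$, which equals one at $N=2L$. The work lies in showing that no separated set has an appreciably smaller volume, and that jitter removes every nonconstant integer point beyond this threshold.

## 2. PREDICTION AND VOLUME FOR BANDLIMITED SIGNALS

The constants $C,c>0$, and those implied by $O(\cdot)$, depend only on $T$ and may change from line to line. For $f\in\mathcal B$ we use the classical bounds $\|f'\|\le\pi\|f\|$ and $|f(z)|\le\|f\|e^{\pi|\operatorname{Im}z|}$ [9].

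Call a real $h\in\mathcal B$ a *ghost* for $X$ if $\|h\|\le\rho$ and $h$ is integer-valued and nonconstant on $X$. A set is unfolding exactly when it has no ghost. Indeed, a confusable pair gives the ghost $(g_1-g_2)/2\lambda$, and a ghost gives the confusable pair $\pm\lambda h$.

### 2.1. Prediction Errors

For finite $X$ and $x\notin X$, define

$$E(x|X)=\sup\{|f(x)|:\|f\|\le1,\ f|_X=0\},\qquad V(X)=\sup_{\|f_i\|\le1}\big|\det\big(f_i(u)\big)_{1\le i\le|X|,\,u\in X}\big|.$$

The functions range over $\mathcal B$ and may be complex, and $V(\emptyset)=1$. For integer indices, $E[k|S]$ stands for $E(kT|TS)$. We have

$$E(x|X)V(X)\le V(X\cup\{x\})\le(|X|+1)E(x|X)V(X). \tag{2}$$

For the left inequality, append a function that vanishes on $X$. For the right one, view the determinant as a function of $x$. It lies in $\mathcal B$, vanishes on $X$, and has norm at most $(|X|+1)V(X)$.

Part (a) below is the known Chebyshev prediction bound [5]. See [10] for its history and its sharp form under an energy constraint.

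**Lemma 1.** *(a) For $q\ge1$, $E[q|\{0,\dots,q-1\}]\le Cqe^{-\gamma q}$.*

*(b) If $X\cup\{x\}$ is $T$-separated and has at most $N$ points, then some real $f\in\mathcal B$ with $\|f\|\le1$ vanishes on $X$ and satisfies $|f(x)|\ge(T/2e)^N$.*

*Proof.* (a) Let $s=e^{-\gamma}$ and let $\mathsf T_d$ be the Chebyshev polynomial. For $d\ge1$, the formula $P_d(e^{i\theta})=2(is)^de^{id\theta/2}\mathsf T_d(\sin(\theta/2)/s)$ defines a monic polynomial of degree $d$, bounded by $2s^d$ for $|\theta|\le\pi T$. Put $P_0=1$.

Let $f$ be admissible in the definition of $E$, and let $f_1(t)=f(t)/t$. Then $|f_1(t)|\le\min(\pi,1/|t|)$, so $\|f_1\|_{L^2}\le C$. Since $f_1$ vanishes at $T,\dots,(q-1)T$,

$$|f_1(qT)|=\Big|\frac1{2\pi}\int_{-\pi}^{\pi}\hat f_1(\omega)e^{i\omega T}P_{q-1}(e^{i\omega T})\,d\omega\Big|\le Cs^q .$$

(b) Take $f(t)=\prod_{u\in X}\sin\frac{\pi(t-u)}{2\max(N,|x-u|)}$. The $j$-th nearest point to $x$ is at distance at least $jT/2$. Hence $|f(x)|\ge\prod_{j=1}^N(jT/2N)\ge(T/2e)^N$. ∎

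Combining (a) with (2) gives, for $N\ge2$,

$$\log V(\{0,T,\dots,(N-1)T\})\le-\gamma N^2/2+CN\log N. \tag{3}$$

Next we bound the cost of moving the zeros.

**Lemma 2.** *Let $N\ge2$, $r\ge1$, $S\cup\{k\}\subset\{0,\dots,N-1\}$ and $k\notin S$. Suppose that $f\in\mathcal B$ vanishes at distinct complex points $z_j$ with $|z_j-jT|\le rT$, $j\in S$. Then*

$$|f(z)|\le N^{Cr}\|f\|\,E[k|S]\qquad\text{for }|z-kT|\le rT.$$

*Proof.* Put $v=z-kT$ and $w_j=z_j-v$, so that $|w_j-jT|\le2rT$. The function

$$Q(w)=f(w+v)\prod_{j\in S}\frac{w-jT}{w-w_j}$$

belongs to $\mathcal B$ and vanishes on $TS$. On the line $\operatorname{Im}w=4rT$, the $j$-th factor has modulus at most $1+4rT/|w-jT|$, so the product is at most $N^{Cr}$. Passing back to the real line gives $\|Q\|\le e^{9\pi r}N^{Cr}\|f\|$. Finally,

$$|f(z)|\le|Q(kT)|\prod_{j\in S}\Big(1+\frac{2r}{|k-j|}\Big)\le N^{Cr}\|Q\|\,E[k|S].\qquad∎$$

### 2.2. The Uniform Block Has Asymptotically Least Volume

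For square Vandermonde matrices with separated nodes on the unit circle, equispaced nodes minimize the determinant [11, Lemma 2.6]. We need an asymptotic analogue for $V$, which we obtain by rearranging a logarithmic potential.

**Lemma 3.** *If $X$ is $T$-separated, $|X|\le N$ and $N\ge2$, then*

$$\log V(X)\ge-\gamma|X|^2/2-CN^{3/2}\log N .$$

*Proof.* By Lemma 1(b) and (2), we may assume that $N$ is large.

*Step 1: passing to a circle.* Draw $\tau$ uniformly from $[N^{3/2},2N^{3/2}]$. Two points at distance $d\ge T$ become closer than $T$ modulo $\tau$ only if $|d-j\tau|<T$ for some $j\ge1$. Each $j$ excludes an interval of $\tau$ of length $2T/j$, and the relevant $j$ lie within a bounded ratio of one another. The probability is therefore $O(N^{-3/2})$.

So for some $\tau$, deleting $O(\sqrt N)$ points makes $X$ $T$-separated on the circle $\mathbb R/\tau\mathbb Z$. By Lemma 1(b) and (2), restoring these points costs $O(N^{3/2})$ in $\log V$. We may thus assume that $X$ is $T$-separated on the circle, with $p=|X|\ge2$.

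Let $n=2M+1$ be the largest odd integer not exceeding $\tau$. For a finite set $\Xi$, let $W(\Xi)$ be the product of $|e^{2\pi iu/\tau}-e^{2\pi iu'/\tau}|$ over its unordered pairs. If $|\Xi|=n$, then

$$W(\Xi)=\big|\det(e^{2\pi iju/\tau})_{|j|\le M,\,u\in\Xi}\big|\le V(\Xi).$$

Since $E\le1$, (2) gives

$$V(X)\ge W(X\cup Y)/n!\qquad\text{whenever }|X\cup Y|=n. \tag{4}$$

*Step 2: the uniform block.* Let $X^*$ consist of $p$ points at spacing $T$, centered at $0$. Choose a set $Y^*$ of $n-p$ further points that maximizes $W(X^*\cup Y^*)$. As a function of one point of $Y^*$, the determinant lies in $\mathcal B$, has maximal modulus at that point, and vanishes at the others. By Bernstein's inequality, each point of $Y^*$ is at least $1/\pi$ from all other points of $X^*\cup Y^*$.

By Laplace expansion, each $p\times p$ minor on $X^*$ is, up to sign, a Fourier coefficient of the determinant as a function of $Y$. With $\vartheta=2\pi T/\tau$, this gives

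$$W(X^*\cup Y^*)\ge\prod_{a<b}|e^{ij_a\vartheta}-e^{ij_b\vartheta}|\qquad\text{for all integers }-M\le j_1<\dots<j_p\le M .$$

Put $\alpha=(M-N)\vartheta=\pi T-O(N^{-1/2})$. The arc $\{e^{i\theta}:|\theta|\le\alpha\}$ has capacity $\sin(\alpha/2)$. The product of the pairwise distances of its Fekete points, with angles $\theta_1<\dots<\theta_p$, is therefore at least $\sin(\alpha/2)^{p(p-1)/2}$ [12, Ch. 5].

Take $j_a=\lfloor\theta_a/\vartheta\rfloor+a$. Each angular difference then grows by an amount in $[0,N\vartheta]$ and stays below $2\pi T$. On $(0,2\pi T]$ the derivative of $\log\sin(\theta/2)$ is at least $-C$. Hence

$$\log W(X^*\cup Y^*)\ge-\gamma p^2/2-CN^{3/2}. \tag{5}$$

*Step 3: smoothing.* On the circle, let $\kappa(x)=-\log|1-e^{2\pi ix/\tau}|$. For a bounded real function $w$, write $\hat w_j=\int w(x)e^{-2\pi ijx/\tau}dx$ and

$$I(w)=\int w\,(\kappa*w)=\sum_{j\ne0}\frac{|\hat w_j|^2}{2|j|}\ge0 .$$

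Let $\chi=T^{-1}\mathbb 1_{[-T/2,T/2]}$ and $\chi_\Xi=\sum_{u\in\Xi}\chi(\cdot-u)$. For $|x|\le\tau/2$ we have $\kappa(x)=\log(\tau/|x|)+O(1)$ and $|\kappa'(x)|\le1/|x|$. Thus $\|\kappa*\chi-\kappa\|_{L^1}=O(\log n)$.

Suppose that $\Xi$ is $\min(T,1/\pi)$-separated and has at most $n$ points. Smoothing changes the interaction of two points at distance $d$ by $O(1/d)$, and each self-interaction is $O(\log n)$. Therefore

$$I(\chi_\Xi)=-2\log W(\Xi)+O(n\log n). \tag{6}$$

*Step 4: rearrangement.* Let $\mathcal C$ be the set of densities $0\le\nu\le5/T$ of mass $n-p$. It contains $\chi_{Y^*}$ by Step 2. By weak compactness in $L^2$, some $\nu\in\mathcal C$ minimizes $I(\chi_X+\nu)$. Denote the minimum by $I_0$, and put $I^*=I(\chi_{X^*\cup Y^*})$. We claim that $I_0\le I^*$.

Let $U=\kappa*(\chi_X+\nu)$, and let $U^*$ be its symmetric decreasing rearrangement. Both have mean zero. The Hardy–Littlewood inequality gives $\int U\chi_X\le\int U^*\chi_{X^*}$. By first-order optimality, $\int U\nu=\min_{\nu'\in\mathcal C}\int U\nu'$. This minimum depends only on the distribution of $U$, so $\int U\nu\le\int U^*\chi_{Y^*}$. Adding the two inequalities and applying Cauchy–Schwarz to the Fourier series, we get

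$$I_0\le\int U^*\chi_{X^*\cup Y^*}\le\sqrt{\mathcal E(U^*)\,I^*},\qquad\text{where }\ \mathcal E(U)=\frac2{\tau^2}\sum_j|j||\hat U_j|^2 .$$

The form $\mathcal E(U)$ is a constant multiple of $\iint|U(x)-U(x')|^2\sin^{-2}(\pi(x-x')/\tau)\,dx\,dx'$. By the theorem of Baernstein and Taylor [13], rearrangement does not decrease $\iint U(x)U(x')H(x-x')$ when $H$ is a bounded, decreasing function of distance on the circle. Applying this to truncations of the kernel gives $\mathcal E(U^*)\le\mathcal E(U)=I_0$. The claim follows.

*Step 5: returning to points.* Draw the $n-p$ points of $Y$ independently with density $\nu/(n-p)$. By Step 3,

$$\mathbb E[-2\log W(X\cup Y)]\le-2\log W(X)+2\sum_{x\in X}(\kappa*\nu)(x)+I(\nu)=I_0+O(n\log n).$$

By Step 4, (6) and (5), this is at most $\gamma p^2+O(n\log n)$. Apply (4) to a realization that does not exceed the mean. ∎

## 3. UNLIMITED SAMPLING WITH LOGARITHMICALLY MANY SAMPLES

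### 3.1. A Necessary Condition for Every Clock

Let $X$ be $T$-separated with $N\ge2$ points. Splitting a near-optimal system for $V(X)$ into real and imaginary parts gives real $f_1,\dots,f_N$, of norm at most one, whose determinant on $X$ exceeds $2^{-N-1}V(X)$ in modulus. Replacing $f_i(t)$ by $f_i((1-\epsilon)t)\sin(\pi\epsilon t)/(\pi\epsilon t)$ with small $\epsilon$, we may assume that they have finite energy.

The sample vectors of $\sum c_if_i$, with $0\le c_i\le\rho/4N$, fill a set of volume

$$v\ge(\rho/4N)^N2^{-N-1}V(X).$$

Averaging over the torus (Blichfeldt's principle) shows that at least $v$ of its points are congruent modulo $\mathbb Z^N$. Subtracting one of them gives at least $v$ distinct integer vectors, each sampled from a function of norm at most $\rho/4$. For $\rho\ge2$, at most $\rho$ of these vectors are constant. A ghost therefore exists if $v>\rho$. By Lemma 3,

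$$\log(v/\rho)\ge\gamma(N-1)\big(L-N/2-C\sqrt N\log N\big).$$

This proves the lower bound.

**Theorem 1** (Lower Bound for Local Reconstruction). *Fix $0<T<1$. There is a constant $C$ such that, for large $\rho$, every $T$-separated set with*

$$2\le N\le2L-C\sqrt L\log L \tag{7}$$

*points has a finite-energy ghost $h$ with $\|h\|\le\rho/4$. In particular, it is not unfolding.*

The signal $2\lambda h$ has the same modulo samples as the zero signal. The bound therefore also covers instants chosen adaptively: apply it to those chosen when $g=0$.

The constant 2 concerns unfolding all $N$ samples, but the logarithmic order is needed even for a single difference $g(x)-g(x')$. If $N\le\log\rho/\log(2e/T)$, Lemma 1(b) gives a ghost equal to one at $x$ and to zero on the rest of $X$.

### 3.2. A Sufficient Condition for Jittered Clocks

Let $N=\lceil2L+A\sqrt L\log^2L\rceil$, where $A$ will be chosen at the end, and take $\rho$ so large that $N\le3L$. No constant below depends on $A$. Put $D=N-2L$ and $\ell=\lceil\sqrt N\rceil$. Let $t_0,\dots,t_{N-1}$ be independent, with $t_k$ uniform on an interval

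$$J_k\subset[kT-T/4,\,kT+T/4]\quad\text{of length }\delta\ge e^{-\sqrt L}. \tag{8}$$

Jitter does little at a point where a ghost has a small derivative. As in metric Diophantine approximation [14], we treat such points separately. The key fact here is that the derivative is itself bandlimited, so its zeros are subject to the same prediction bounds as the samples.

**Classifying the indices.** Let $h$ be a ghost and $m_k=h(t_k)$. Split the indices into maximal runs on which $m_k$ is constant, and call a run *long* if it has more than $\ell$ elements. Define four classes:

- $G$ consists of the last indices of the long runs.
- $F$ consists of the other indices of the long runs.
- $Z$ consists of the remaining $k$ for which $h'$ has a zero in the disc $|z-kT|<T/2$.
- $R$ consists of all other indices.

By construction,

$$|G|\le\ell,\qquad k\in F\ \Rightarrow\ k+1\in F\cup G. \tag{9}$$

Order the indices by listing $F$, then $Z$, then $G$, then $R$, each in increasing order. Let $S_k$ be the set of predecessors of $k$ in this order, and put

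$$\varepsilon_k=\rho\,E[k|S_k].$$

These numbers depend on the partition but not on the jitter. Lemma 1(b) gives $\varepsilon_k\ge e^{-CN}$.

For $k\in F$, Rolle's theorem provides a zero of $h'$ in $(t_k,t_{k+1})$. It lies outside the discs of the indices in $Z$. Hence $h'$ has distinct zeros $z_k$, $k\in F\cup Z$, with $|z_k-kT|\le2T$.

Where $m_j\ne m_{j+1}$, the mean value theorem gives a point of $(t_j,t_{j+1})$ at which $|h'|\ge1/2$. Every run borders such a jump. So each $k\in Z\cup R$ has a point $x_k\in[t_0,t_{N-1}]$ with

$$|x_k-kT|\le(\ell+1)T,\qquad|h'(x_k)|\ge1/2 .$$

**Lemma 4.** *Let $d=N-|F|$. There are integers $a_k\ge0$, $k\in R$, such that*

$$|h'(z)|\ge e^{-a_k}\qquad\text{for }|z-kT|\le T/3,\ k\in R, \tag{10}$$

*and*

$$\varepsilon_k\ge N^{-C\ell}\ \ (k\in Z),\qquad d\ge\frac{cD}{\log N},\qquad\sum_{k\in R}a_k\le CN\ell\log N. \tag{11}$$

*Proof.* For $k\in Z$ we have $S_k\subset F\cup Z$. Lemma 2, applied to $h'$ at $x_k$ with $r=\ell+1$, gives the first bound in (11).

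For the second, choose $k$ with $m_k\ne m_{k+1}$. Then $k\notin F$, so $d\ge1$. We may assume $d<N$. One side of $k$ contains $q\ge(N-d)/2$ elements of $F$, and the $i$-th nearest of them is within $d$ of $k\pm i$. Apply Lemma 2 to $h'$ with $S=\{k\pm1,\dots,k\pm q\}$, using only the sign of that side, and $r=d+2$. With Lemma 1(a), this gives

$$\tfrac12\le N^{Cd}\rho e^{-\gamma q}\le N^{Cd}e^{-\gamma(D-d)/2}.$$

Hence $D\le Cd\log N$.

For the last bound, fix a real $x$ with $|x|\le N$ and $|h'(x)|\ge1/2$. Since $\log\rho\le CN$, Jensen's formula centered at $x$ shows that $h'$ has $p\le CN$ zeros $\zeta_1,\dots,\zeta_p$ in $|z|\le3N$, counted with multiplicity. Put

$$f_0(z)=h'(z)\prod_{j=1}^p\frac{N}{z-\zeta_j}.$$

The maximum principle on $|z|\le4N$ gives $|f_0|\le e^{CN}$ there, while $|f_0(x)|\ge4^{-p}/2$. Thus $CN-\log|f_0|$ is nonnegative and harmonic in $|z|<3N$, and is $O(N)$ at $x$. By Harnack's inequality, its gradient is $O(1)$ on $|z|\le N$.

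Let $k\in R$ and $|z-kT|\le T/3$. Since $|kT-\zeta_j|\ge T/2$, we have $|z-\zeta_j|\ge|kT-\zeta_j|/3$. Therefore

$$\log\frac{|h'(x_k)|}{|h'(z)|}\le C\ell+\sum_j\log\Big(1+\frac{|x_k-z|}{|z-\zeta_j|}\Big)\le C\ell\Big(1+\sum_j\frac1{|kT-\zeta_j|}\Big).$$

Let $a_k$ be the right side plus one, rounded up. Then (10) holds. For each $j$ we have $\sum_{k\in R}|kT-\zeta_j|^{-1}\le C\log N$, which gives the last bound. ∎

**Counting the ghosts.** A *pattern* is a partition $(F,Z,G,R)$, together with nonnegative integers $(a_k)_{k\in R}$, that satisfies (9) and (11). Patterns are deterministic, there are $e^{O(N\log N)}$ of them, and every ghost has one.

Fix a pattern, and let $\mathcal H$ be the set of real $h\in\mathcal B$ that satisfy $\|h\|\le\rho$ and (10). For an initial segment $S\supset F\cup Z\cup G$ of the order, let $\mathcal N_S$ be the number of integer vectors $(h(t_k))_{k\in S}$ with $h\in\mathcal H$ and $h(t_k)=h(t_{k+1})$ for all $k\in F$. This count depends only on $(t_k)_{k\in S}$. It is measurable because $\mathcal H$ is compact under locally uniform convergence.

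If $h,h_0\in\mathcal H$ agree at $t_j$ for all $j\in S_k$, then Lemma 2 with $r=1$ gives

$$|h-h_0|\le\eta_k:=N^C\varepsilon_k\quad\text{on }J_k. \tag{12}$$

There are at most $(2\rho+1)^{|G|}$ choices for the values on $G$, and by (9) they determine the values on $F$. By (12), each successive value on $Z$ then has at most $1+2\eta_k$ choices. Using $\varepsilon_k\ge N^{-C\ell}$ on $Z$ and $\varepsilon_k\ge e^{-CN}$ on $G$, we obtain

$$\mathcal N_{F\cup Z\cup G}\le e^{CN\ell\log N}\prod_{k\in Z\cup G}\varepsilon_k. \tag{13}$$

Now let $k\in R$ and condition on $(t_j)_{j\in S_k}$. Take a vector counted by $\mathcal N_{S_k}$ and an $h_0\in\mathcal H$ that realizes it. By (12), the vector has at most $w(h_0(t_k))$ extensions to the index $k$, where

$$w(u)=\#\{m\in\mathbb Z:|m-u|\le\eta_k\}.$$

The function $w$ is nonnegative and 1-periodic with mean $2\eta_k$. So $\Phi(u)=\int_0^u(w-2\eta_k)$ satisfies $|\Phi|\le2\eta_k$. By (10) and Cauchy's estimate, both $1/h_0'$ and its derivative are $O(e^{a_k})$ on $J_k$. Integration by parts gives

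$$\int_{J_k}w(h_0(t))\,dt=2\eta_k\delta+\int_{J_k}\frac{(\Phi\circ h_0)'}{h_0'}\,dt\le C\eta_ke^{a_k}.$$

Consequently $\mathbb E\,\mathcal N_{S_k\cup\{k\}}\le N^C\delta^{-1}e^{a_k}\varepsilon_k\,\mathbb E\,\mathcal N_{S_k}$.

Iterate this over $R$, and use (13), (11), (8) and then (2). The count $\mathcal N$ over all indices satisfies

$$\mathbb E\,\mathcal N\le e^{CN\ell\log N}\prod_{k\notin F}\varepsilon_k\le e^{CN\ell\log N}\,\rho^d\,\frac{V(\{0,T,\dots,(N-1)T\})}{V(TF)}.$$

Bound the numerator by (3) and the denominator by Lemma 3. This yields

$$\log\mathbb E\,\mathcal N\le-\tfrac\gamma2\,d\,(N+D-d)+CN^{3/2}\log N .$$

The function $d(N+D-d)$ is concave in $d$. Checking the endpoints of the range $cD/\log N\le d\le N$ shows that it is at least $cND/\log N$. By Markov's inequality and a sum over patterns, a ghost exists with probability at most

$$\exp\big(CN^{3/2}\log N-cND/\log N\big).$$

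For $A$ large enough, this is at most $\exp(-L^{3/2})$.

**Appending samples.** Suppose that the first $N$ instants have no ghost, and append instants with $|t_k-kT|\le T/4$. A real $h$ with $\|h\|\le\rho$ that is integer-valued on the longer set equals a constant $m$ on the first $N$ instants. Apply Lemmas 1(a) and 2 to $h-m$, after shifting the indices. At the next instant they give $|h-m|\le N^C\rho e^{-\gamma N}\le N^C/\rho<1$, so $h=m$ there. By induction, the longer set has no ghost. We have proved our main result.

**Theorem 2** (Logarithmic Local Reconstruction). *Fix $0<T<1$. There is a constant $A$ such that the following holds for large $\rho$. Let*

$$N_0=\lceil2L+A\sqrt L\log^2L\rceil,$$

*and draw $t_0,\dots,t_{N_0-1}$ independently and uniformly from intervals satisfying (8). With probability at least $1-\exp(-L^{3/2})$, these instants form an unfolding set. On the same event, so does every extension $t_0,\dots,t_{N_0+N'-1}$ with $|t_k-kT|\le T/4$.*

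The choice $J_k=[k(T+\delta),\,k(T+\delta)+\delta]$ with $\delta=e^{-\sqrt L}$ makes the set $T$-separated and moves no instant by more than $N_0\delta=o(1)$. By Theorems 1 and 2, the smallest $T$-separated unfolding set with at least two points therefore has size $2L+O(\sqrt L\log^2L)$.

### 3.3. A Recovery Algorithm

We use the integer-forcing principle of Ordentlich and Erez [15]. Let $X$ be a $T$-separated unfolding set given by Theorem 2 for the dynamic range $\rho_1=\rho L^2$. Its size is still $N=2L+O(\sqrt L\log^2L)$, and $\rho_1\ge4N^{3/2}\rho$ for large $\rho$. Write $\Delta h=(h(t_{k+1})-h(t_k))_{k=0}^{N-2}$ and

$$\mathcal K=\{\Delta h:h\in\mathcal B\text{ real},\ \|h\|\le1\}.$$

This set is compact, convex and symmetric. Summing the functions of Lemma 1(b), suitably normalized, shows that it contains $N^{-1}(T/2e)^N$ times each coordinate vector. Also, $\frac12\rho_1\mathcal K$ contains no nonzero integer vector, since such a vector would give the ghost $h-h(t_0)$.

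We now use transference. If a symmetric convex body $r\mathcal K\subset\mathbb R^n$ contains no nonzero integer vector, then there are $n$ linearly independent integer vectors $b$ with $\max_{v\in\mathcal K}|b\cdot v|\le n^{3/2}/r$. This is Banaszczyk's theorem [16] combined with John's ellipsoid. Taking these vectors as rows, we get a nonsingular integer matrix $B$ with $\|Bv\|_\infty\le1/(2\rho)$ on $\mathcal K$.

It follows that $\|B\Delta g\|_\infty\le\lambda/2$ whenever $\|g\|\le\beta_g$. The entries of $B$ are at most $N(2e/T)^N\le\rho^C$ in modulus. So noise $\xi$ with $\|\xi\|_\infty\le\lambda\rho^{-C}$, for a larger $C$, satisfies $\|B\Delta\xi\|_\infty<\lambda/2$. The vector $B\Delta(g+\xi)$ then has entries in $(-\lambda,\lambda)$. Since $B$ is integral, it is congruent modulo $2\lambda$ to $B\Delta(y+\xi)$. This justifies the following procedure.

---

**Algorithm 1:** Unfolding on a Jittered Grid

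**Data:** Noisy modulo samples $\tilde y=y+\xi$ on $X$, and the matrix $B$.

**Result:** Unfolded samples $\tilde g_k$.

1) Compute $u=\mathcal M_\lambda(B\Delta\tilde y)$.
2) Solve $Bv=u$.
3) Set $\tilde g_0=\tilde y_0$ and $\tilde g_{k+1}=\tilde g_k+v_k$.

---

**Theorem 3** (Stable Unfolding). *Fix $0<T<1$. For large $\rho$, there are a $T$-separated set of $2L+O(\sqrt L\log^2L)$ instants and an integer matrix $B$ with the following property. For every real $g\in\mathcal B$ with $\|g\|\le\beta_g$ and all noise with $\|\xi\|_\infty\le\lambda\rho^{-C}$, Algorithm 1 returns $g(t_k)+\xi_k$ up to a common multiple of $2\lambda$.*

In particular, $O(\log\rho)$ bits per sample suffice. The matrix $B$ does not depend on the signal. We make no claim about the cost of finding it.

### 3.4. Consequences for Sparse Signals

Let $g=s_K*\psi$ with $\|g\|\le\beta_g$, where $s_K$ is a real, $\tau$-periodic train of $K$ spikes and $\psi$ is a known real, $\pi$-bandlimited kernel. Suppose that $\hat\psi(2\pi m/\tau)\ne0$ exactly for $|m|\le M$, where $M\ge K$.

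Follow the $N_0$ jittered instants of Theorem 2 by $2M+1$ uniform ones. The unfolded uniform samples determine the trigonometric polynomial $g$ up to the offset, because the numbers $e^{2\pi imT/\tau}$, $|m|\le M$, are distinct. Once the offset is fixed, as in [2], the annihilating filter [17] returns $s_K$. For $M=K$ and large $\rho$, the count $2K+1+7\rho$ of [2] is thus replaced by

$$N=2K+1+(2+o(1))L,$$

at every fixed $T<1$.

Conversely, take any $T$-separated set that satisfies (7), and use its finite-energy ghost as the kernel $\psi$. The single, non-periodized spikes at the origin with weights $\pm\lambda$ both obey the prior $\|\psi\|_\infty\|s\|_{TV}\le\beta_g$ of [2], and they give identical modulo samples. So instants chosen without regard to the kernel must number at least $(2-o(1))L$, even for one spike. This does not rule out smaller counts for a particular kernel.

## 4. CONCLUSION

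At any fixed rate above Nyquist, complete unfolding of bounded bandlimited signals requires $(2+o(1))\log\rho/\gamma$ samples, and a small known jitter attains this number. It is asymptotically twice the length of the Chebyshev predictor that continues an already unfolded block. Our results are asymptotic, and we have not optimized the lower-order terms for moderate $\rho$. It remains open to find the true second-order term, to construct optimal instants without randomness, and to determine the best noise exponent at this window length.
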